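\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\bX}{\overline X}
\newcommand{\bG}{\overline\Gamma}
\newcommand{\bZ}{\overline Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\m}{\mathfrak m}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\Diag}{Diag}

\title{Tilt stability of Ky-Fan norm composite optimization\\ without convexity or finite dimensionality}
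\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tilt stability for the sum of a $C^2$ function and the Ky-Fan $\kappa$-norm. Liu, Pan and Song treated this problem for matrices, with a locally convex smooth term. We remove both restrictions. The variable may be a matrix, a Hilbert--Schmidt operator, a square integrable function or, more generally, an element of the $L_2$-space of a semifinite von Neumann algebra. The Hessian may be any bounded self-adjoint operator. We obtain a point-based necessary and sufficient condition, together with the exact modulus. The condition is a strong second-order inequality. In infinite dimensions it must survive the addition of operators of small rank and, in one case, of operators carried by the small singular values of the subgradient. Neither addition can be omitted.
\end{abstract}

\section{Introduction}

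Let $\mathcal M$ be a von Neumann algebra with a faithful normal semifinite trace ${\rm tr}$, and let $\pi_1,\pi_2\in\mathcal M$ be projections. We regard $\X=\pi_1L_2(\mathcal M)\pi_2$ as a real Hilbert space. To cover real scalars, we also allow $\X$ to be the part of this space fixed by a conjugation, that is, a trace-preserving conjugate-linear involutive $*$-automorphism fixing $\pi_1$ and $\pi_2$. For $\kappa\in(0,\infty]$, the Ky-Fan $\kappa$-norm is
\[
\Psi_\kappa(X):=\int_0^\kappa\sigma_s(X)\,ds,\qquad
\sigma_s(X):=\inf\{t\ge0\mid{\rm tr}\,\one_{(t,\infty)}(|X|)\le s\}.
\]
Given a twice continuously Fr\'echet differentiable $\vartheta:\X\to\R$, we consider
\begin{equation}\label{prob}
\min_{X\in\X}\ \vartheta(X)+\Psi_\kappa(X).
\end{equation}
The main instances are the following.
\begin{itemize}
\item $\X=\R^{n\times m}$. For an integer $\kappa$, $\Psi_\kappa$ adds up the $\kappa$ largest singular values. This is the problem of \cite{LPS}, with the regularization parameter absorbed into $\vartheta$.
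\item $\X$ consists of the Hilbert--Schmidt operators between two Hilbert spaces. Then $\Psi_1$ is the operator norm and $\Psi_\infty$ is the nuclear norm, which may be infinite.
\item $\X=L_2(\Omega;\R^{n\times m})$. For scalar functions on an atomless measure space, $\Psi_\kappa$ is the largest-$K$-norm used in sparse optimal control \cite{DW}.
\end{itemize}

\subsection{Related work}

Tilt stability goes back to Poliquin and Rockafellar \cite{PR}. Its connection with uniform quadratic growth is developed in \cite{DL,MN13}. For convex problems in finite dimensions, Nghia \cite{Nghia} gave a kernel condition for the nuclear norm, and Cui et al.\ \cite{CHNS} gave one for every regularizer with a $C^2$-cone reducible conjugate. Our starting point is \cite[Theorem 4.1]{LPS}, a kernel condition for \eqref{prob} on $\R^{n\times m}$ under the assumption that $\nabla^2\vartheta$ is positive semidefinite near the solution.

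Later work dispenses with convexity. Khanh et al.\ \cite{KMPV} and Ding, Sarabi and Wang \cite{DSW} characterized tilt stability by quadratic bundles, and \cite{DSW} computes the minimal element of the bundle for a class of polyhedral functions of eigenvalues. Mordukhovich, Tang and Wang \cite{MTW} treated composite problems under a hypothesis on the proximal mapping, which they verified for the spectral norm. These results are all finite-dimensional.

In Hilbert spaces, the general characterizations of Mordukhovich and Nghia \cite{MN13} involve all nearby points of the subdifferential graph. Their point-based criterion in \cite{MN14} requires a polyhedric constraint set and a Hessian that is a Legendre form. Gfrerer and Mordukhovich \cite{GM} name the extension of their point-based criteria for nonlinear programs to Hilbert spaces as a challenging issue. We know of no earlier point-based characterization for \eqref{prob} on an infinite-dimensional space of operators.

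\subsection{Main contribution}

Let $\bX$ be a stationary point of \eqref{prob}. We define a number $\mu$ from $\bX$, $\nabla\vartheta(\bX)$ and $\nabla^2\vartheta(\bX)$ alone. Theorem \ref{main} states that $\bX$ is tilt-stable if and only if $\mu>0$, and that the exact modulus is then $1/\mu$. No convexity, compactness, Legendre property, strict complementarity or spectral gap is assumed.

For matrices this is a strong second-order condition of the kind found in \cite{DSW,MTW}. The main novelty is the infinite-dimensional criterion, which differs from the direct analogue of the matrix condition (Remark \ref{needed}). The difference comes from directions that concentrate on projections of small trace or spread over many small singular values. We also obtain a curvature-free criterion for positive semidefinite Hessians, a simpler formula for Hessians of the form $aI+\text{compact}$, and a correction to the set used in \cite[Theorem 4.1]{LPS} (Remark \ref{correction}).

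Several tools are borrowed. The self-adjoint dilation and the separation of tied singular values appear in \cite{LPS}. Differentiation along unitary orbits is standard for spectral functions; see \cite{DK}. Our multipliers are double operator integrals \cite{BS}, and the truncation in the necessity proof follows the splitting idea of Kadec and Pe\l czy\'nski \cite{KP}.

\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Hilbert, trace and operator norms, and $[A,B]:=AB-BA$. The rank of $A$ is the trace of the support projection of $|A|$, so it need not be an integer. We put $n:=\sup\{\rank X\mid X\in\X\}\in[0,\infty]$. For operators, $o(1)$ denotes a term tending to zero in $\|\cdot\|$. Our conventions are $0\cdot\infty=0$, $0/0=0$, $a/0=\infty$ for $a\ne0$, and $\inf\emptyset=\infty$.

\section{Preliminaries}

\subsection{Self-adjoint dilation and multipliers}

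Let $\mathcal N$ be the corner of $M_2(\mathcal M)$ cut out by $\pi_1\oplus\pi_2$, and let $\tau$ be one half of its natural trace. Write $L_2:=L_2(\mathcal N,\tau)$ and $J:=\pi_1\oplus(-\pi_2)$. The map $X\mapsto\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$ preserves $\sigma_s$, and hence the norms, the rank and $\Psi_\kappa$. We identify $\X$ with its image and introduce a second space $\mathbb A$:
\[
\X=\{X\in L_2\mid X=X^*=-JXJ\},\qquad \mathbb A:=\{A\in L_2\mid A=-A^*=JAJ\}.
\]
In the real case their elements are also required to be fixed by the conjugation. Every construction below respects this. If $Z\in\X$, then $\X$ contains each odd real function of $Z$ that lies in $L_2$, and it contains $e^AZe^{-A}$ for each bounded $A\in\mathbb A$.

We use the following standard facts \cite{FK}. The function $\Psi_\kappa$ is sublinear, unitarily invariant and lower semicontinuous (lsc). The rank is subadditive, lsc on $L_2$, invariant under adjoints, and does not increase under multiplication. Also $\|A\|_1\le\|A\|(\rank A)^{1/2}$. For Lipschitz $a:\R\to\R$ and $Z,Z'\in\X$ we have the classical estimate (see \cite{BS,PS})
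\begin{equation}\label{lip}
\|a(Z)-a(Z')\|\le{\rm Lip}(a)\,\|Z-Z'\|.
\end{equation}

For $Z\in\X$, left and right multiplication by the spectral projections of $Z$ are commuting spectral measures on $L_2$. We write $T^Z_\phi$ for their joint functional calculus, where $\phi=\phi(z,z')$ is a real Borel function. Thus $T^Z_\phi W=a(Z)Wb(Z)$ when $\phi=a(z)b(z')$, and
\[
\|T^Z_\phi W\|^2=\int\phi^2\,d\m^Z_W,\qquad\text{where}\quad \m^Z_W(B\times B')=\|\one_B(Z)W\one_{B'}(Z)\|^2.
\]
Taking adjoints interchanges $z$ and $z'$, and conjugation by $J$ changes both signs. So $T^Z_\phi$ maps $\X$ into $\X$ if $\phi$ is invariant under these two operations, and into $\mathbb A$ if $\phi$ changes sign under each.

Call a sequence in $L_2$ \emph{negligible} if it has the form $R_j+o(1)$ with $\rank R_j\to0$. Negligible sequences form a vector space, which is closed under uniform limits by a diagonal argument. If the sequence lies in $\X$, one may take $R_j\in\X$, because the orthogonal projection onto $\X$ is an average of at most eight rank-preserving maps.

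\begin{lemma}\label{transfer}
Let $Z_j\to Z$ in $\X$, let $(V_j)$ be bounded in $L_2$, and let $\phi$ be continuous on $\R^2$ with a finite limit at infinity. Then $T^{Z_j}_\phi V_j-T^Z_\phi V_j$ is negligible.
\end{lemma}
\begin{proof}
Constants contribute nothing. By the Stone--Weierstrass theorem we may therefore take $\phi=a(z)b(z')$ with $a,b\in C_c^\infty(\R)$. The difference is then $B_jV_jb(Z_j)+a(Z)V_jB_j'$, where $B_j:=a(Z_j)-a(Z)$ and $B'_j:=b(Z_j)-b(Z)$ tend to zero in $L_2$ by \eqref{lip}. Let $q_j$ be the spectral projection of $|B_j|$ for $(\|B_j\|^{1/2},\infty)$. Then $\rank(B_jq_j)\le\|B_j\|$ and $\|B_j(1-q_j)\|_\infty\le\|B_j\|^{1/2}$. So the first summand is negligible, and the second is handled in the same way.
\end{proof}

\subsection{Tilt stability of composite problems in Hilbert space}

Let $g$ be a proper lsc convex function on a real Hilbert space, and let $\varphi$ be of class $C^2$. For $y\in\partial g(x)$, the second subderivative is
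\[
d^2g(x|y)(w):=\liminf_{s\downarrow0,\ \|w'-w\|\to0}\frac{g(x+sw')-g(x)-s\ip y{w'}}{s^2/2}.
\]
\begin{definition}
A point $\overline x\in{\rm dom}\,g$ is a \emph{tilt-stable} local minimizer of $\varphi+g$ if, for some $\delta>0$,
\[
M(v):=\mathop{\rm argmin}_{\|x-\overline x\|\le\delta}\{\varphi(x)+g(x)-\ip vx\}
\]
is single-valued and Lipschitz near $0$, with $M(0)=\overline x$. The \emph{exact modulus} is the infimum of the Lipschitz constants that occur in this way.
\end{definition}

In the next result, the equivalence of (a) and (b) is essentially known \cite{DL,MN13}, and the finite-dimensional criterion (c) is in \cite[Theorem 3.5]{DSW}. We give a proof that needs no compactness.

\begin{proposition}\label{hilbert}
Suppose $\overline y:=-\nabla\varphi(\overline x)\in\partial g(\overline x)$, and put $Q(w):=\ip w{\nabla^2\varphi(\overline x)w}$. If one of the following holds for some $c>0$, then all three hold for every smaller positive constant.
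\begin{itemize}
\item[(a)] $\overline x$ is tilt-stable with Lipschitz constant $1/c$.
\item[(b)] For some $r>0$, all $(x,y)\in\gph\partial g$ within distance $r$ of $(\overline x,\overline y)$, and all $\|w\|\le r$,
\[
g(x+w)-g(x)-\ip yw+\tfrac12Q(w)\ge\tfrac c2\|w\|^2.
\]
\item[(c)] $Q(w)+d^2g(x|y)(w)\ge c\|w\|^2$ for all $(x,y)\in\gph\partial g$ near $(\overline x,\overline y)$ and all $w$.
\end{itemize}
\end{proposition}
\begin{proof}
Assume $\overline x=0$. Let $f=\varphi+g$ on a small closed ball $B$ about $0$, on which $\|\nabla^2\varphi\|\le\ell$, and let $f=\infty$ elsewhere. Fix $\lambda\in(0,1/\ell)$. The function $f+\frac1{2\lambda}\|\cdot-z\|^2$ is lsc and strongly convex. Its minimizer $\Pi(z)$ is Lipschitz in $z$, with $\Pi(0)=0$, and its minimum value $f_\lambda(z)$ has gradient $(z-\Pi(z))/\lambda$.

(a)$\Rightarrow$(b). Decreasing $\delta$ does not change $M$ near $0$, so let $B$ have radius $\delta$. Near $0$, $M$ is a Lipschitz selection of $\partial f^*$. Hence $\nabla f^*=M$ there, and $f^*(v+cw)\le f^*(v)+c\ip{M(v)}w+\frac c2\|w\|^2$ for small $v,w$. For $x=M(v)$, Fenchel's inequality gives
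\begin{equation}\label{growth}
f(x+w)\ge\ip{v+cw}{x+w}-f^*(v+cw)\ge f(x)+\ip vw+\tfrac c2\|w\|^2.
\end{equation}
Now take $(x,y)\in\gph\partial g$ near $(0,\overline y)$, and put $v:=y+\nabla\varphi(x)$ and $z:=x+\lambda v$. Then $x=\Pi(z)$. The minimizer $u$ of $f^*+\frac\lambda2\|\cdot\|^2-\ip z\cdot$ satisfies $\lambda\|u\|\le\|z\|$, so $M(u)+\lambda u=z$. This forces $M(u)=\Pi(z)=x$ and $u=v$. Thus \eqref{growth} applies, and Taylor's formula for $\varphi$ gives (b) with any smaller constant.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Fix $c'\in(0,c)$. A Lipschitz curve in a Hilbert space is differentiable almost everywhere. Let $z$ be near $0$, and suppose that $x_s:=\Pi(z+sh)$ has derivative $w$ at $s=0$. With $v=\nabla f_\lambda(z)$,
\[
f_\lambda(z+sh)-f_\lambda(z)-s\ip vh=f(x_s)-f(x_0)-\ip v{x_s-x_0}+\tfrac1{2\lambda}\|sh-(x_s-x_0)\|^2.
\]
By (c), the second derivative of $s\mapsto f_\lambda(z+sh)$ at $0$ is at least
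\[
c'\|w\|^2+\lambda^{-1}\|h-w\|^2\ge c''\|h\|^2,\qquad c'':=c'/(1+\lambda c').
\]
Integration along segments shows that $f_\lambda$ is $c''$-strongly convex on a closed ball $B'\subset B$ about $0$. Since $\nabla f_\lambda(0)=0$, each small $v$ equals $\nabla f_\lambda(z)$ for some $z$ with $\|z\|\le\|v\|/c''$. For $x:=\Pi(z)=z-\lambda v$ and all $x'\in\frac12B'$,
\[
f(x')-f(x)\ge f_\lambda(x'+\lambda v)-f_\lambda(z)\ge\ip v{x'-x}+\tfrac{c''}2\|x'-x\|^2.
\]
So $x$ is the unique tilted minimizer on $\frac12B'$. Adding two such inequalities gives the Lipschitz constant $1/c''$. Finally, $c''$ can be made arbitrarily close to $c$.
\end{proof}

\section{A lower estimate for the second subderivative of $\Psi_\kappa$}

Put $\mathcal D:=\{\Gamma\in\X\mid\|\Gamma\|_\infty\le1,\ \|\Gamma\|_1\le\kappa\}$, and call $\Gamma\in\mathcal D$ \emph{saturated} if $\|\Gamma\|_1=\kappa<\infty$. For $t\ge0$ let
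\[
\gamma_t(z):=\sgn(z)\min\{(|z|-t)_+,1\}.
\]
We begin with the operator form of the familiar description of $\partial\Psi_\kappa$.

\begin{lemma}\label{subdiff}
We have $\ip\Gamma\cdot\le\Psi_\kappa$ for every $\Gamma\in\mathcal D$. Moreover, $\Gamma\in\partial\Psi_\kappa(X)$ if and only if there is a \emph{threshold} $t\ge0$ such that
\begin{equation}\label{threshold}
\Gamma=\gamma_t(X+\Gamma)\in\mathcal D,\qquad\text{and $t=0$ unless $\Gamma$ is saturated.}
\end{equation}
In that case $\Psi_\kappa(X)=\ip\Gamma X$.
\end{lemma}
\begin{proof}
The definition of $\Psi_\kappa$ gives $\Psi_\kappa(X)=\min_{t\ge0}\{\kappa t+\tau((|X|-t)_+)\}$. Writing $X$ as its truncation at level $t$ plus a remainder proves the first claim. Under \eqref{threshold} we have $\ip\Gamma X=\kappa t+\tau((|X|-t)_+)$. Hence $\ip\Gamma X=\Psi_\kappa(X)$ and $\Gamma\in\partial\Psi_\kappa(X)$.

Conversely, fix $Z\in\X$. The function $t\mapsto\|\gamma_t(Z)\|_1$ is finite and continuous on $(0,\infty)$, vanishes at infinity, and increases to $\|\gamma_0(Z)\|_1$ as $t\downarrow0$. So $(Z-\gamma_t(Z),\gamma_t(Z))$ satisfies \eqref{threshold} for some $t$. By monotonicity of $\partial\Psi_\kappa$, no other point of its graph has sum $Z$.
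\end{proof}

Let $(X,\Gamma)\in\gph\partial\Psi_\kappa$ have threshold $t$, and let $Z=X+\Gamma$. We abbreviate $\gamma=\gamma_t(z)$ and $x=z-\gamma$, and use primes for values at $z'$. Both are nondecreasing in $z$. Define
\begin{equation}\label{Xi}
k(z,z'):=\frac{|\gamma-\gamma'|}{|x-x'|}\in[0,\infty],\qquad \Xi_{X,\Gamma}(W):=\int k\,d\m^Z_W.
\end{equation}
The form $\Xi_{X,\Gamma}$ does not depend on the choice of $t$. It vanishes exactly on the operators that commute with $\Gamma$. It extends the curvature term computed for matrices in \cite{Ding,LPS}.

\begin{proposition}\label{lower}
Let $\Gamma\in\partial\Psi_\kappa(X)$ and $d:=d^2\Psi_\kappa(X|\Gamma)(G)<\infty$. Put $E:=\one_{(0,1)}(\Gamma)$ and $P:=\one_{(-1,1)}(\Gamma)$. Then $\Xi_{X,\Gamma}(G)\le d$ and $EGE\in\R E$. If $\Gamma$ is not saturated, then $PGP=0$.
\end{proposition}
\begin{proof}
By Lemma \ref{subdiff}, every $\Gamma'\in\mathcal D$ satisfies
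\begin{equation}\label{test}
\Psi_\kappa(X+sG')-\Psi_\kappa(X)-s\ip\Gamma{G'}\ge\ip{\Gamma'-\Gamma}{X+sG'}.
\end{equation}
Take $\Gamma'=e^{sA}\Gamma e^{-sA}$ with $A\in\mathbb A$ bounded, and expand in $s$. The linear term vanishes because $X$ and $\Gamma$ commute. The quadratic term gives
\[
d\ge2\ip{[A,\Gamma]}G-\ip{[A,\Gamma]}{[A,X]}.
\]
By truncating $A$, this extends to every $A\in\mathbb A$ supported under $\one_{[-N,N]}(Z)$, where $X$ is bounded. Let $\phi=\min\{k,N\}$ on the set where $|z|,|z'|\le N$ and $|\gamma-\gamma'|\ge1/N$, and let $\phi=0$ elsewhere. The choice $A=T^Z_{\phi/(\gamma'-\gamma)}G$ yields $[A,\Gamma]=T^Z_\phi G$ and $[A,X]=T^Z_{\phi/k}G$. Therefore
\[
d\ge\int(2\phi-\phi^2/k)\,d\m^Z_G\ge\int\phi\,d\m^Z_G.
\]
Letting $N\to\infty$ proves the first claim.

Next, suppose that $B\in\X$, $\ip BX=0$, and $\Gamma\pm uB\in\mathcal D$ for some $u>0$. Then \eqref{test} and $d<\infty$ force $\ip BG=0$. The projection $q=\one_{[\rho,1-\rho]}(\Gamma)$, $\rho>0$, has finite trace, and $Xq=tq$. So we may take $B=C-JCJ$ for any bounded self-adjoint $C=qCq$ with $\tau(C)=0$. This gives $qGq\in\R q$, and $\rho\downarrow0$ gives $EGE\in\R E$.

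If $\Gamma$ is not saturated, then $t=0$ and $XP=0$. We may then take any bounded $B\in\X$ of finite rank supported under $\one_{[\rho-1,1-\rho]}(\Gamma)$. As $\rho$ varies, these operators are dense in $P\X P$.
\end{proof}

\section{Characterization of tilt stability}

Fix $\bX\in\X$ with $\bG:=-\nabla\vartheta(\bX)\in\partial\Psi_\kappa(\bX)$. Every local minimizer of \eqref{prob} has this property. Write
\begin{gather*}
\bZ:=\bX+\bG,\qquad Q(G):=\ip G{\nabla^2\vartheta(\bX)G},\qquad\Xi:=\Xi_{\bX,\bG},\\
E:=\one_{(0,1)}(\bG),\qquad P:=\one_{(-1,1)}(\bG),\qquad P_\eps:=\one_{[-\eps,\eps]}(\bG).
\end{gather*}
The symbols $T_\phi$ and $\m_W$ without a superscript refer to $\bZ$. We define a subspace $\Upsilon$ and cones $\cR_\eps$, $\eps\ge0$, in three cases.

\medskip\noindent
{\bf Case 1: $\bG$ is saturated and has finite rank.} Put
\[
\Upsilon:=\{W\in\X\mid EWE\in\R E\},\qquad\cR_\eps:=\{R\in\X\mid\rank R\le\eps\}.
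\]
{\bf Case 2: $\bG$ is not saturated, and $\kappa=\infty$ or $n<\infty$.} Put
\[
\Upsilon:=\{W\in\X\mid PWP=0\},\qquad\cR_\eps:=\{R\in\X\mid\rank R\le\eps\}.
\]
{\bf Case 3: all other situations.} Here $\kappa<\infty=n$. Put
\[
\Upsilon:=\{W\in\X\mid PWP=0\},\qquad\cR_\eps:=\{R\in\X\mid\rank R\le\eps\}+P_\eps\X P_\eps.
\]
A threshold $t>0$ occurs only in Case 1, since $\rank\gamma_t(\bZ)\le\|\bZ\|^2/t^2$. In every case let
\begin{equation}\label{mu}
\mu_\eps:=\inf\big\{Q(G)+\Xi(W)\ \big|\ \|G\|=1,\ W\in\Upsilon,\ G-W\in\cR_\eps\big\},\qquad\mu:=\sup_{\eps>0}\mu_\eps .
\end{equation}

\begin{theorem}\label{main}
The point $\bX$ is a tilt-stable local minimizer of \eqref{prob} if and only if $\mu>0$, that is, if and only if there are $\eps,c>0$ such that
\[
Q(W+R)+\Xi(W)\ge c\,\|W+R\|^2\qquad\text{for all }W\in\Upsilon,\ R\in\cR_\eps .
\]
The exact modulus of tilt stability is then $1/\mu$, where $1/\infty=0$.
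\end{theorem}

Two more objects are used in the proof. The first is
\[
\Upsilon_0:=\{W\in\Upsilon\mid[W,\bG]=0\}.
\]
Adding an element of $\Upsilon_0$ does not change $\Xi$. In Case 1 this subspace contains $S:=E-JEJ$. The second is an odd nondecreasing function $\iota$ of $z$. Put $\iota=\pm2$ where $\gamma=\pm1$. Where $|\gamma|<1$, put $\iota=\sgn\gamma$ in Case 1 and $\iota=0$ otherwise. The operator $\iota(\bZ)$ has finite rank, and \emph{blocks} will refer to its spectral projections. The block-diagonal part of any $W\in\Upsilon$ lies in $\Upsilon_0$.

\begin{proof}
We apply Proposition \ref{hilbert} with $\varphi=\vartheta$ and $g=\Psi_\kappa$. It suffices to show that $0<c<\mu$ implies (c), and that (b) implies $\mu\ge c$.

\medskip\noindent
{\bf Part I: $0<c<\mu$ implies (c).} Fix $\eps,\eta>0$ with $\mu_\eps\ge c+2\eta$. If (c) fails, there are $(X_j,\Gamma_j)\to(\bX,\bG)$ in $\gph\partial\Psi_\kappa$ and unit vectors $G_j$ with
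\[
Q(G_j)+d_j<c,\qquad d_j:=d^2\Psi_\kappa(X_j|\Gamma_j)(G_j).
\]
The numbers $d_j\ge0$ are bounded. Along a subsequence we shall find $W_j\in\Upsilon$ and $G_j'\in W_j+\cR_\eps$ such that
\begin{equation}\label{goal}
G_j'=G_j+o(1),\qquad\Xi(W_j)\le d_j+\eta .
\end{equation}
This gives $(c+2\eta)\|G'_j\|^2\le Q(G_j')+\Xi(W_j)\le c+\eta+o(1)$, a contradiction.

\smallskip\noindent
\emph{Step 1: thresholds.} Let $Z_j=X_j+\Gamma_j$, with threshold $t_j$. If $t_j>0$, then $\kappa\le\rank\Gamma_j\le\|Z_j\|^2/t_j^2$. We may therefore assume $t_j\to t$. By \eqref{lip} and dominated convergence, $\bG=\gamma_t(\bZ)$. We note the following fact.
\begin{itemize}
\item[$(*)$] If a subsequence of $(\Gamma_j)$ is saturated and has bounded rank, then Case 1 holds.
\end{itemize}
Indeed, $\rank\bG<\infty$ by lower semicontinuity, and along this subsequence
\[
\|\Gamma_j-\bG\|_1\le(\rank\Gamma_j+\rank\bG)^{1/2}\|\Gamma_j-\bG\|\to0 .
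\]
It follows that $t=0$ outside Case 1, so $t$ is a threshold for $(\bX,\bG)$.

Put $E_j=\one_{(0,1)}(\Gamma_j)$ and $S_j=E_j-JE_jJ$. Proposition \ref{lower} gives $E_jG_jE_j=\varpi_jE_j$, where we take $\varpi_j=0$ if $E_j=0$. The operator $\varpi_jS_j$ is the image of $G_j$ under an orthogonal projection. So both it and $U_j:=G_j-\varpi_jS_j$ have norm at most one. If $\varpi_j\ne0$, then $\Gamma_j$ is saturated and $\rank\Gamma_j\le\kappa+\|S_j\|^2\le\kappa+\varpi_j^{-2}$. Hence $\varpi_j\to0$ in Case 3, by $(*)$. In Case 2, $(*)$ shows that $\Gamma_j$ is not saturated for large $j$. There $t_j=\varpi_j=0$, and $\m^{Z_j}_{G_j}$ vanishes on $(-1,1)^2$.

\smallskip\noindent
\emph{Step 2: a decomposition of $G_j$.} Let $K=\{\pm1\}$ in Case 2 and $K=\{\pm t,\pm(t+1)\}$ otherwise. Let $K'=K\setminus\{0\}$ in Case 3 and $K'=K$ otherwise. Choose $\rho\in(0,\eps)$ so that the intervals $(a-\rho,a+\rho)$, $a\in K$, are disjoint and
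\begin{equation}\label{rho}
\sum_{a\in K'}\tau\big(\one_{(0,\rho)}(|\bZ-a|)\big)\le\eps/4 .
\end{equation}
This is possible because $\bZ\in L_2$, and because $0\in K'$ only in Case 1 with $t=0$, where $\bZ$ has finite rank. In Case 1 with $E\neq0$, we also require $\one_{[t+\rho,t+1-\rho]}(\bZ)\ne0$. Take a smooth even $\chi_0:\R\to[0,1]$, supported in $(-\rho,\rho)$ and equal to one on $[-\rho_0,\rho_0]$ for some $\rho_0>0$. Put
\[
\chi(z,z'):=\sum_{a\in K}\chi_0(z-a)\chi_0(z'-a).
\]

For $u\ge0$ let $\Delta_u(z,z')\in[0,1]$ be the divided difference of $\gamma_u$. On the diagonal it is $\gamma_u'(z)$ where this derivative exists, and $0$ elsewhere. Set
\[
\widehat k_u:=\Delta_u/(1-\Delta_u),\qquad\psi_u:=(\eta+\widehat k_u)^{-1/2},\qquad\phi:=(1-\chi)\psi_t .
\]
Off the diagonal, $\widehat k_u$ is the kernel \eqref{Xi} for the threshold $u$. Note that $\psi_u$ is a continuous function of $\Delta_u\in[0,1]$. The function $\Delta_t$ vanishes at infinity and is continuous away from the points $(a,a)$, $a\in K$. So $\phi$ is continuous and has a finite limit at infinity.

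Let $\delta_j=|t_j-t|$. The derivatives of $\gamma_{t_j}$ and $\gamma_t$ differ only on a set of measure at most $4\delta_j$ lying within $\delta_j$ of $K$. If $\chi(z,z')<1$ and the segment between $z$ and $z'$ meets this set, then $|z-z'|\ge\rho_0-\delta_j$. Consequently $(1-\chi)\psi_{t_j}\to\phi$ uniformly.

We claim that, for large $j$,
\begin{equation}\label{energy}
\int_{\{\chi<1\}}\widehat k_{t_j}\,d\m^{Z_j}_{U_j}\le d_j .
\end{equation}
The measures of $U_j$ and $G_j$ agree off the diagonal, since $S_j$ is a function of $Z_j$. That part of the integral is at most $d_j$ by Proposition \ref{lower}. On the diagonal, $\widehat k_{t_j}$ vanishes unless $0<|\gamma_{t_j}(z)|<1$ or $z=t_j=0$. The first set is null, because $E_jU_jE_j=0$ and likewise for $JE_jJ$. The second is null in Case 2. In the other cases, for large $j$, it occurs only if $t=0$, and then $\chi(0,0)=1$. This proves \eqref{energy}.

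Let $V_j\in\X$ be the image of $U_j$ under the multiplier $\one_{\{\chi<1\}}/\psi_{t_j}$ relative to $Z_j$. By \eqref{energy}, $V_j$ is well defined and $\|V_j\|^2\le d_j+\eta$. For large $j$,
\[
G_j=T^{Z_j}_{(1-\chi)\psi_{t_j}}V_j+T^{Z_j}_\chi G_j+\varpi_jh(Z_j).
\]
Here $h(z):=(1-\chi(z,z))\sgn(z)\one_{(t,t+1)}(|z|)$ in Cases 1 and 3, and $h:=0$ in Case 2. Thus $h\in C_c^\infty(\R)$ is odd. By Lemma \ref{transfer}, up to a negligible sequence,
\begin{equation}\label{three}
G_j\equiv T_\phi V_j+T_\chi G_j+\varpi_jh(Z_j).
\end{equation}

\smallskip\noindent
\emph{Step 3: the three terms of \eqref{three}.} The function $\phi$ vanishes on $(t,t+1)^2$, and on $(-1,1)^2$ if $t=0$. Hence $T_\phi V_j\in\Upsilon$. Since $k\phi^2\le1$, we have $\Xi(T_\phi V_j)\le d_j+\eta$.

The second term is $\sum_{a\in K}\chi_0(\bZ-a)G_j\chi_0(\bZ-a)$. Put $p_a=\one_{\{a\}}(\bZ)$. By \eqref{rho}, the sum over $K'$ differs from $\sum_{a\in K'}p_aG_jp_a\in\Upsilon_0$ by an operator of rank at most $\eps/2$. In Case 3 the remaining summand, with $a=0$, lies in $P_\eps\X P_\eps$.

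The third term is zero in Case 2 and $o(1)$ in Case 3. In Case 1 with $E=0$, choose $b\in C_c^\infty(\R)$ supported in $\{t<|z|<t+1\}$ and equal to one on the support of $h$. Then $b(\bZ)=0$, so $\rank h(Z_j)\le\|b(Z_j)\|^2\to0$ and the term is negligible. In Case 1 with $E\ne0$, we have $h(Z_j)\to h(\bZ)\ne0$ and $\|\varpi_jh(Z_j)\|\le1$. So $(\varpi_j)$ is bounded and the term equals $\varpi_jh(\bZ)+o(1)$. By \eqref{rho}, $h(\bZ)$ differs from $S\in\Upsilon_0$ by an operator of rank at most $\eps/4$.

Let $W_j$ be $T_\phi V_j$ plus the elements of $\Upsilon_0$ just found. The ranks of the low-rank remainders add up to at most $3\eps/4+o(1)$. This proves \eqref{goal}.

\medskip\noindent
{\bf Part II: (b) implies $\mu\ge c$ in Cases 1 and 2.} This part uses only (b), so it applies to any point of $\gph\partial\Psi_\kappa$ in these two cases and to any bounded quadratic form $Q$. Let $\|G_j\|=1$, $W_j\in\Upsilon$ and $\eps_j:=\rank(G_j-W_j)\to0$. We must show that
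\begin{equation}\label{goal2}
\liminf_j\,[Q(G_j)+\Xi(W_j)]\ge c .
\end{equation}

\smallskip\noindent
\emph{Step 1: a nearby point with finite spectrum.} Let $t$ be a threshold for $(\bX,\bG)$, and let $1/\delta>2t$ be a large integer. Put
\[
\langle x\rangle:=\sgn(x)\,\delta\big\lfloor\min\{|x|,1/\delta\}/\delta\big\rfloor,\qquad\xi:=\langle x\rangle+2\delta\iota,\qquad X:=\xi(\bZ).
\]
Then $X\in\X$ has finite spectrum, and $X\to\bX$ as $\delta\to0$ by dominated convergence. We claim that
\begin{equation}\label{face}
\bG\in\partial\Psi_\kappa(X+D)\qquad\text{for all $D\in\Upsilon_0$ with }\|D\|_\infty\le\delta .
\end{equation}
In Case 1, write $EDE=\varpi E$ with $|\varpi|\le\delta$, and put $t'=\langle t\rangle+2\delta+\varpi$. The operator $X+D$ is block diagonal. It is at least $t'$ on the block $\iota=2$, equals $t'$ on the block $\iota=1$, and has operator norm at most $t'$ on the block $\iota=0$. In Case 2, put $t'=0$. Then $X+D$ is positive on the block $\iota=2$ and zero on the block $\iota=0$. The negative blocks follow by conjugation with $J$. In both cases \eqref{threshold} holds with threshold $t'$, which proves \eqref{face}. We take $\delta$ so small that (b) applies at $(X,\bG)$.

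Define $k_\delta:=\one_{\{\iota\ne\iota'\}}|\gamma-\gamma'|/|\xi-\xi'|$. Suppose $\iota\ne\iota'$. By monotonicity, $|\xi-\xi'|\ge|\langle x\rangle-\langle x'\rangle|+2\delta$. If $|x|,|x'|\le1/\delta$, this is at least $|x-x'|$. Otherwise we may assume $x>1/\delta$. Then $\iota=2$ and $x'\le t$, so $|\xi-\xi'|\ge1/(2\delta)$. Hence $k_\delta\le k+4\delta$ everywhere.

Partition $\R$ into finitely many Borel sets $B_a$, on each of which $\xi$ and $\iota$ are constant and $\gamma$ varies by at most $\delta^2$. Then $k_\delta$ varies by at most $\delta$ on $B_a\times B_b$. The numbers $k_{ab}:=(\sup_{B_a\times B_b}k_\delta-5\delta)_+$ therefore satisfy
\begin{equation}\label{step}
k_\delta-5\delta\le k_{ab}\le k\qquad\text{on }B_a\times B_b .
\end{equation}
We keep $\delta$ fixed and let $j\to\infty$. Implied constants may depend on $\delta$.

\smallskip\noindent
\emph{Step 2: splitting $G_j$.} Let $l_j\to\infty$ be integers. The intervals $(N,N^3]$ with $N=2^{3^i}$, $l_j<i\le2l_j$, are disjoint. One of them therefore satisfies $\|G_j\one_{(N,N^3]}(|G_j|)\|^2\le1/l_j$. Denote its left endpoint by $N=N_j$. Then $N\to\infty$, and $N^2\eps_j\to0$ if $l_j$ grows slowly enough.

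We drop the index $j$ and write $G=G^{(1)}+G^{(2)}+G^{(3)}$, according as $|G|$ lies in $[0,N]$, $(N,N^3]$ or $(N^3,\infty)$. Then
\[
\|G^{(1)}\|_\infty\le N,\qquad G^{(2)}=o(1),\qquad\|G^{(3)}\|_1\le N^{-3},\qquad\rank G^{(3)}\le N^{-6}.
\]
So $R:=G^{(1)}+G^{(2)}-W$ satisfies $N^2\rank R\to0$. For projections $p,p'$, let $q$ be the kernel projection of $pRp'$. Since $\tau(1-q)\le\rank R$,
\begin{equation}\label{compress}
\|pG^{(1)}p'\|\le\|pG^{(1)}p'q\|+N(\rank R)^{1/2}\le\|pWp'\|+o(1).
\end{equation}
The left side is at most one, so the same estimate holds for the squares. Applying it to the projections $\one_{B_a}(\bZ)$ and using \eqref{step}, we obtain
\begin{equation}\label{curv}
\int k_\delta\,d\m_{G^{(1)}}\le\Xi(W)+5\delta+o(1).
\end{equation}

Next we modify the block-diagonal part of $G^{(1)}$ by $o(1)$ to get an element $D\in\Upsilon_0$. In Case 2, \eqref{compress} gives $PG^{(1)}P=o(1)$, and we delete this block. In Case 1, write $EWE=\varpi E$ and $C=EG^{(1)}E$. Let $\varpi'$ be the point of $[-N,N]$ nearest to $\varpi$, so that $(C-\varpi'E)^2\le(C-\varpi E)^2$. With $q$ the kernel projection of $ERE$,
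\[
\|C-\varpi'E\|\le\|(C-\varpi E)q\|+2N(\rank R)^{1/2}\le\|G^{(2)}\|+o(1)\to0 .
\]
We replace the blocks $\iota=\pm1$ by $\varpi'S$.

Let $A\in\mathbb A$ be the image of $G^{(1)}$ under the multiplier $\one_{\{\iota\ne\iota'\}}/(\xi'-\xi)$. It is a fixed finite linear combination of operators $pG^{(1)}p'$. Moreover, $[A,X]$ is the off-diagonal block part of $G^{(1)}$. Thus
\begin{gather*}
D+[A,X]=G^{(1)}+o(1),\qquad\ip{[A,\bG]}{[A,X]}=\int k_\delta\,d\m_{G^{(1)}},\\
\|A\|+\|D\|=O(1),\qquad\|A\|_\infty+\|D\|_\infty=O(N).
\end{gather*}

\smallskip\noindent
\emph{Step 3: testing the growth condition.} Put $s=N^{-2}$, $X_s=X+sD$ and $Y=e^{sA}X_se^{-sA}$. Taylor's formula gives $\|Y-X-s(D+[A,X])\|=O(s^2N)$. Hence $w:=Y+sG^{(3)}-X$ satisfies $w/s=G+o(1)$.

Since $sN\to0$, \eqref{face} gives $\Psi_\kappa(Y)=\Psi_\kappa(X_s)=\ip{\bG}{X_s}$ for large $j$. Consider $\omega(u):=\ip{\bG}{e^{uA}X_se^{-uA}}$. We have $\omega'(0)=0$, because $X_s$ commutes with $\bG$. Also
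\[
\omega''(0)=-\ip{[A,\bG]}{[A,X_s]},\qquad|\omega'''(u)|\le\|[A,\bG]\|\,\|[A,[A,X_s]]\|=O(N).
\]
It follows that
\[
\Psi_\kappa(Y)-\ip{\bG}Y=\omega(0)-\omega(s)=\frac{s^2}2\Big(\int k_\delta\,d\m_{G^{(1)}}+O(sN)\Big).
\]
Adding $sG^{(3)}$ to $Y$ increases the left side by at most $2s\|G^{(3)}\|_1\le2s^2/N$. We now apply (b) at $(X,\bG)$ with the increment $w$, recalling that $\Psi_\kappa(X)=\ip{\bG}X$. Together with \eqref{curv}, this gives
\[
c\le Q(G)+\Xi(W)+5\delta+o(1).
\]
Letting $j\to\infty$ and then $\delta\to0$ proves \eqref{goal2}.

\medskip\noindent
{\bf Part III: (b) implies $\mu\ge c$ in Case 3.} Here $t=0$ and $\bX P=0$. We approximate $\bG$ by subgradients that fall under Case 1. Fix $\eps\in(0,1)$ and an integer $L>\kappa$. The operator $\Gamma^0:=(1-P_\eps)\bG$ has finite rank. Since $\bG$ is unsaturated or of infinite rank, $\theta:=\kappa-\|\Gamma^0\|_1>0$.

There are $H_1,\dots,H_L\in\X$ whose squares $q_i$ are mutually orthogonal projections under $P_\eps$, with $L\le\tau(q_i)<\infty$. Indeed, suppose $H_1,\dots,H_{i-1}$ are chosen. The projection $q=P_\eps-q_1-\dots-q_{i-1}$ commutes with $J$, and $\tau(1-q)<\infty$. Compression by $q$ lowers ranks by at most $2\tau(1-q)$. As $n=\infty$, some $Y\in q\X q$ has rank greater than $L$. Take $H_i=\sgn(Y)\one_{(u,\infty)}(|Y|)$ with $u>0$ small.

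Put $\Gamma^i:=\Gamma^0+\theta H_i/\tau(q_i)$ for $1\le i\le L$. It is saturated, has finite rank, and equals $\gamma_0(\bX+\Gamma^i)$. So $(\bX,\Gamma^i)\in\gph\partial\Psi_\kappa$ falls under Case 1. Denote its subspace and form by $\Upsilon^i$ and $\Xi^i$. Since $\|\Gamma^i-\bG\|\le\|P_\eps\bG\|+\kappa L^{-1/2}$, condition (b) holds around all these points, with the same $Q$, once $\eps$ is small and $L$ is large. Fix $c'\in(0,c)$. By Part II there is $\eps'\in(0,\eps]$ such that, for every $i$,
\begin{equation}\label{near}
Q(W'+R')+\Xi^i(W')\ge c'\|W'+R'\|^2\qquad(W'\in\Upsilon^i,\ R'\in\X,\ \rank R'\le\eps').
\end{equation}

Let $G=W+F+R$ be a unit vector with $W\in\Upsilon$, $F\in P_{\eps'}\X P_{\eps'}$ and $\rank R\le\eps'$. Choose $i$ with $\|q_iG\|^2\le1/L$, and let a tilde denote compression by $1-q_i$. Then $\|\widetilde G-G\|\le2L^{-1/2}$ and $\rank\widetilde R\le\eps'$. The compression of $\widetilde W+\widetilde F$ by
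\[
\one_{(0,1)}(\Gamma^i)=\one_{(\eps,1)}(\bG)+\one_{\{1\}}(H_i)
\]
is zero, so $\widetilde W+\widetilde F\in\Upsilon^i$.

To compare $\Xi^i(\widetilde W+\widetilde F)$ with $\Xi(W)$, split $1-q_i$ into $1-P_\eps$ and $P_\eps-q_i$. The corner of $1-P_\eps$ contributes equally to both forms. The corner of $P_\eps-q_i$ contains $\widetilde F$ and contributes nothing to $\Xi^i$. In the mixed corners only spectral values with $|\gamma|=1$ matter, because $PWP=0$. There the kernel of $\Xi^i$ is $1/|x|$, that of $\Xi$ is at least $(1-\eps)/|x|$, and $\|pW(P_\eps-q_i)\|\le\|pWP_\eps\|$ for every projection $p$. Hence $(1-\eps)\,\Xi^i(\widetilde W+\widetilde F)\le\Xi(W)$. By \eqref{near},
\[
\Xi(W)\ge(1-\eps)\big(c'\|\widetilde G\|^2-Q(\widetilde G)\big)\ge c'-Q(G)-C_0(\eps+L^{-1/2}),
\]
where $C_0$ depends only on $c$ and $Q$. Thus $\mu\ge\mu_{\eps'}\ge c'-C_0(\eps+L^{-1/2})$. Letting $\eps\to0$, $L\to\infty$ and $c'\to c$ completes the proof.
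\end{proof}

When the Hessian is positive semidefinite at the single point $\bX$, the curvature term can be dropped. This gives the counterpart of the kernel conditions in \cite{Nghia,CHNS,LPS}.

\begin{corollary}\label{convex}
Suppose $Q\ge0$. Then $\bX$ is tilt-stable if and only if there are $\eps,c>0$ with $Q(G)\ge c\|G\|^2$ for all $G\in\Upsilon_0+\cR_\eps$.
\end{corollary}
\begin{proof}
Necessity follows from Theorem \ref{main}. For sufficiency, let $q$ be the spectral projection of $\bZ$ for the set where $|x|>1/\rho$, or $1-\rho<|\gamma|<1$, or (in Case 1 only) $0<|\gamma|<\rho$. Fix $\rho\in(0,1)$ so small that $\tau(q)\le\eps/4$.

Let $W\in\Upsilon$ have block-diagonal part $W_0\in\Upsilon_0$, and put $W_1=(1-q)(W-W_0)(1-q)$. We have $k\ge\rho^2/2$ on the set carrying $\m_{W_1}$, so $\|W_1\|^2\le2\rho^{-2}\Xi(W)$. Also $\rank(W-W_0-W_1)\le\eps/2$. If $G-W\in\cR_{\eps/2}$, then $G-W_1\in\Upsilon_0+\cR_\eps$, and therefore
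\[
\sqrt c\,\|G-W_1\|\le Q(G)^{1/2}+Q(W_1)^{1/2}.
\]
So $\|G\|^2$ is bounded by a fixed multiple of $Q(G)+\Xi(W)$, and $\mu_{\eps/2}>0$.
\end{proof}

If $\cR_\eps=\{0\}$ for some $\eps>0$, then $\mu=\mu_0$. The supremum in \eqref{mu} can also be evaluated for the Hessians that arise from Tikhonov regularization of a compact problem.

\begin{corollary}\label{compact}
Suppose $\nabla^2\vartheta(\bX)-aI$ is compact for some $a\in\R$, and $\cR_\eps\ne\{0\}$ for all $\eps>0$. Then $\mu=\min\{a,\mu_0\}$.
\end{corollary}
\begin{proof}
Clearly $\mu\le\mu_0$. Unit vectors whose ranks tend to zero are weakly null, and in Case 3 each $P_\eps\X P_\eps$ is infinite-dimensional. So $\mu\le a$.

Choose unit vectors $G_j=W_j+F_j+R_j$ with $Q(G_j)+\Xi(W_j)\to\mu$. Here $W_j\in\Upsilon$, $\rank R_j\le1/j$ and $F_j\in P_{1/j}\X P_{1/j}$, with $F_j=0$ outside Case 3. We may assume $G_j\rightharpoonup G$. Let $p,p'$ be projections with $pF_jp'=0$ for large $j$, and let $q_j$ be the kernel projection of $pR_jp'$. Since $Yq_j\to Y$ for every $Y\in L_2$,
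\[
pW_jp'q_j=pG_jp'q_j\rightharpoonup pGp'.
\]
This gives $EGE\in\R E$ in Case 1 and $PGP=0$ in Case 2. It also gives $\m_G\le\liminf\m_{W_j}$ on rectangles whose closures miss the origin, and hence on open sets that miss the origin. So $PGP=P_0GP_0$ in Case 3. Applying the same inequality to the open sets $\{k>u\}$, $u>0$, yields $\Xi(G)\le\liminf\Xi(W_j)$.

Thus $G=W+F$ with $W\in\Upsilon$, $F\in\cR_0$ and $\Xi(W)=\Xi(G)$. By compactness,
\[
\mu\ge Q(G)+\Xi(W)+a(1-\|G\|^2)\ge\min\{a,\mu_0\}.\qedhere
\]
\end{proof}

On Hilbert--Schmidt operators, the nuclear norm and the norms with finite $\kappa$ behave very differently.

\begin{corollary}
Let $\X$ be the space of Hilbert--Schmidt operators between two infinite-dimensional Hilbert spaces.
\begin{itemize}
\item[(i)] Let $\kappa=\infty$ and $Q\ge0$. Let the columns of $U$ and $V$ be the finitely many pairs of singular vectors of $\bG$ for the singular value $1$. Then $\bX$ is tilt-stable if and only if
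\[
{\rm Ker}\,\nabla^2\vartheta(\bX)\cap\{UHV^*\mid H=H^*\}=\{0\}.
\]
\item[(ii)] If $\kappa<\infty$ and $\nabla^2\vartheta(\bX)$ is compact, then $\bX$ is not tilt-stable.
\end{itemize}
\end{corollary}
\begin{proof}
In (i), Case 2 holds, $\cR_\eps=\{0\}$ for $\eps<1$, and $\Upsilon_0=\{UHV^*\mid H=H^*\}$ is finite-dimensional. Apply Corollary \ref{convex}. In (ii), $\Upsilon_0+\cR_\eps$ contains an infinite-dimensional subspace, namely $P_0\X P_0$ in Case 1 and $P_\eps\X P_\eps$ in Case 3. Hence $\mu\le0$.
\end{proof}

For matrices, $\mu$ is an eigenvalue of an explicit quadratic form.

\begin{corollary}
Let $\X=\R^{n\times m}$, $n\le m$. Take a simultaneous singular value decomposition $\bX=U[\Diag(x)\ 0]V^\top$, $\bG=U[\Diag(y)\ 0]V^\top$. Write $U^\top WV=[H\ \ C]$, where $H$ is square with symmetric part $H^{\rm s}$ and skew-symmetric part $H^{\rm a}$. Then
\[
\Xi(W)=\sum_{i,j=1}^n\Big[\frac{y_i-y_j}{x_i-x_j}(H^{\rm s}_{ij})^2+\frac{y_i+y_j}{x_i+x_j}(H^{\rm a}_{ij})^2\Big]+\sum_{i=1}^n\sum_{j=1}^{m-n}\frac{y_i}{x_i}C_{ij}^2 .
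\]
If $\sum y_i=\kappa$, then $W\in\Upsilon$ means that the principal submatrix of $H^{\rm s}$ on $\{i\mid0<y_i<1\}$ is scalar. Otherwise it means that $[H\ \ C]$ vanishes outside the rows and columns with $y_i=1$. The number $\mu$ is the least eigenvalue of $Q+\Xi$ on the subspace $\{W\in\Upsilon\mid\Xi(W)<\infty\}$, and $\mu=\infty$ if this subspace is trivial.
\end{corollary}
\begin{proof}
Case 3 does not occur, and $\cR_\eps=\{0\}$ for $\eps<1$. Evaluate \eqref{Xi} in the eigenbasis of the dilation, which consists of $(u_i,\pm v_i)/\sqrt2$ for $i\le n$ and $(0,v_i)$ for $i>n$.
\end{proof}

\begin{remark}\label{needed}
Both parts of $\cR_\eps$ are needed. Take $\vartheta=\frac a2\|\cdot\|^2$, $\kappa=1$ and $\bX=\bG=0$. Then $\Upsilon=\{0\}$, and $d^2\Psi_1(0|0)(G)=\infty$ for all $G\ne0$. For matrices $\mu=\infty$, whatever the value of $a$. On $L_2(0,1)$, the operators of small rank give $\mu=a$. On the Hilbert--Schmidt operators of $\ell_2$, the term $P_\eps\X P_\eps$ gives $\mu=a$. For $a=0$ the origin is thus the unique global minimizer in both spaces, but it is not tilt-stable.
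\end{remark}

\begin{remark}\label{correction}
For matrices, Corollary \ref{convex} reads ${\rm Ker}\,\nabla^2\vartheta(\bX)\cap\Upsilon_0=\{0\}$. By Lemma \ref{subdiff} and \eqref{face}, $\Upsilon_0$ is then the subspace parallel to $\partial\Psi_\kappa^*(\bG)$, in agreement with \cite{CHNS}. The set printed in \cite[Theorem 4.1]{LPS} can be smaller, and it should be replaced by $\Upsilon_0$. For example, take $\kappa=1$, $\bX=I_4$ and
\[
\bG=\Diag(\tfrac12,\tfrac12,0,0),\quad G=\Diag(0,0,1,-1),\quad\vartheta(X)=\tfrac12{\rm dist}^2(X-\bX,\R G)-\ip{\bG}X .
\]
The kernel of the Hessian is $\R G$. The inequality $\lambda_1(\mathcal S(D))\le\varpi$ in the set of \cite{LPS} excludes every nonzero multiple of $G$, so the condition stated there holds. However, for the tilt $V=-u\Diag(0,0,1,1)$ with $0<u<1$, all the matrices $\bX+V+sG$ with $|s|\le u$ are minimizers. So $\bX$ is not tilt-stable.
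\end{remark}

\section{Conclusion}

Tilt stability of \eqref{prob} and its exact modulus are determined by the number \eqref{mu}. This holds in every semifinite von Neumann algebra, for every $\kappa\in(0,\infty]$ and for every $C^2$ smooth term. The compactness available in finite dimensions is replaced by Lemma \ref{transfer}, which gives continuity of spectral multipliers up to operators of small rank. We have not treated other spectral functions or inner mappings, for which finite-dimensional results can be found in \cite{DSW,MTW}.

\begin{thebibliography}{99}
\bibitem{BS} M.~Sh. Birman and M. Solomyak, Double operator integrals in a Hilbert space, \emph{Integral Equations Operator Theory} 47 (2003), 131--168.
\bibitem{CHNS} Y. Cui, T. Hoheisel, T.~T.~A. Nghia and D. Sun, Lipschitz stability of least-squares problems regularized by functions with $\mathcal C^2$-cone reducible conjugates, arXiv:2409.13118.
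\bibitem{Ding} C. Ding, Variational analysis of the Ky Fan $k$-norm, \emph{Set-Valued Var. Anal.} 25 (2017), 265--296.
\bibitem{DSW} C. Ding, E. Sarabi and S. Wang, Characterizations of tilt-stable local minimizers of a class of matrix optimization problems, arXiv:2503.03217.
\bibitem{DW} B. Dittrich and D. Wachsmuth, The largest-$K$-norm for general measure spaces and a DC reformulation for $L^0$-constrained problems in function spaces, arXiv:2403.19437.
\bibitem{DK} D. Drusvyatskiy and C. Kempton, Variational analysis of spectral functions simplified, arXiv:1506.05170.
\bibitem{DL} D. Drusvyatskiy and A.~S. Lewis, Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential, \emph{SIAM J. Optim.} 23 (2013), 256--267.
\bibitem{FK} T. Fack and H. Kosaki, Generalized $s$-numbers of $\tau$-measurable operators, \emph{Pacific J. Math.} 123 (1986), 269--300.
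\bibitem{GM} H. Gfrerer and B.~S. Mordukhovich, Complete characterizations of tilt stability in nonlinear programming under weakest qualification conditions, \emph{SIAM J. Optim.} 25 (2015), 2081--2119.
\bibitem{KP} M.~I. Kadec and A. Pe\l czy\'nski, Bases, lacunary sequences and complemented subspaces in the spaces $L_p$, \emph{Studia Math.} 21 (1962), 161--176.
\bibitem{KMPV} P.~D. Khanh, B.~S. Mordukhovich, V.~T. Phat and L.~D. Viet, Characterizations of variational convexity and tilt stability via quadratic bundles, arXiv:2501.04629.
\bibitem{LPS} Y. Liu, S. Pan and W. Song, Tilt stability of Ky-Fan $\kappa$-norm composite optimization, arXiv:2406.10945.
\bibitem{MN13} B.~S. Mordukhovich and T.~T.~A. Nghia, Second-order variational analysis and characterizations of tilt-stable optimal solutions in infinite-dimensional spaces, \emph{Nonlinear Anal.} 86 (2013), 159--180.
\bibitem{MN14} B.~S. Mordukhovich and T.~T.~A. Nghia, Full Lipschitzian and H\"olderian stability in optimization with applications to mathematical programming and optimal control, \emph{SIAM J. Optim.} 24 (2014), 1344--1381.
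\bibitem{MTW} B.~S. Mordukhovich, P. Tang and C. Wang, Second-order characterizations of tilt stability in composite optimization, arXiv:2507.11253.
\bibitem{Nghia} T.~T.~A. Nghia, Geometric characterizations of Lipschitz stability for convex optimization problems, arXiv:2402.05215.
\bibitem{PR} R.~A. Poliquin and R.~T. Rockafellar, Tilt stability of a local minimum, \emph{SIAM J. Optim.} 8 (1998), 287--299.
\bibitem{PS} D. Potapov and F. Sukochev, Operator-Lipschitz functions in Schatten--von Neumann classes, \emph{Acta Math.} 207 (2011), 375--389.
\end{thebibliography}

\end{document}
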